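# Extragradient and Mann Iterations That Converge Only Weakly from Every Starting Point Other Than the Solution

Claude

*Autonomous unpublished manuscript*

**Abstract.** Khunpanuk, Pakkaranang, and Panyanak gave weak convergence theorems for four inertial extragradient methods for equilibrium and fixed point problems. We show that norm convergence cannot be guaranteed even for one well-chosen nontrivial starting point. On every infinite-dimensional real Hilbert space, we construct a convex function $f$ with a unique minimizer and a Lipschitz, weakly sequentially continuous gradient. For any admissible parameters, the four methods, applied to a sufficiently small multiple of $\nabla f$ and started with $x_{-1}=x_0$, fail to converge in norm for every $x_0$ other than the minimizer. The same function yields a firmly nonexpansive mapping whose Mann iterates and Cesàro means converge only weakly from every point that is not fixed. It also yields corresponding examples for the gradient flow and for alternating projections between a cone and a hyperplane, started in the hyperplane.

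## 1. Introduction

Let $C$ be a nonempty closed convex subset of a real Hilbert space $H$, and let $\Gamma:H\times H\to\mathbb R$ vanish on the diagonal. The *equilibrium problem* [1] asks for $x^*\in C$ with
$$\Gamma(x^*,y)\ge0,\qquad\forall y\in C.\tag{1}$$
The following conditions are imposed in [2].

- **(Γ1)** Problem (1) has a solution.
- **(Γ2)** For $x,y\in C$, the inequality $\Gamma(x,y)\ge0$ implies $\Gamma(y,x)\le0$.
- **(Γ3)** There are $c_1,c_2>0$ such that $\Gamma(x,z)\le\Gamma(x,y)+\Gamma(y,z)+c_1\|x-y\|^2+c_2\|y-z\|^2$ on $C$.
- **(Γ4)** For $y\in C$, the function $\Gamma(\cdot,y)$ is weakly sequentially upper semicontinuous on $C$.
- **(Γ5)** For $x\in H$, the function $\Gamma(x,\cdot)$ is convex and subdifferentiable.

The choice $\Gamma(x,y)=\langle F(x),y-x\rangle$ gives the variational inequality for an operator $F$. Taking $F=I-T$ gives the fixed point problem for a mapping $T:C\to C$.

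Building on the extragradient methods of [3–5], Khunpanuk, Pakkaranang, and Panyanak [2] studied the iteration
$$\begin{aligned}v_k&=x_k+\zeta_k(x_k-x_{k-1}),\\ y_k&=\operatorname*{arg\,min}_{y\in C}\{\lambda_k\Gamma(v_k,y)+\tfrac12\|v_k-y\|^2\},\\ x_{k+1}&=\operatorname*{arg\,min}_{y\in C_k}\{\lambda_k\Gamma(y_k,y)+\tfrac12\|v_k-y\|^2\},\end{aligned}\tag{2}$$
which is stopped if $y_k=v_k$. Here $0\le\zeta_k\le\zeta<1$, and $\zeta_k\|x_k-x_{k-1}\|\le\psi_k$ for a summable sequence $\{\psi_k\}$. The set $C_k$ is either $C$ or $\{z:\langle n_k,z-y_k\rangle\le0\}$, where $n_k$ is a certain normal vector to $C$ at $y_k$. The step sizes are given by
$$\lambda_{k+1}=\min\left\{\lambda_k+p_k,\ \frac{\mu(\|v_k-y_k\|^2+\|x_{k+1}-y_k\|^2)}{2[\Gamma(v_k,x_{k+1})-\Gamma(v_k,y_k)-\Gamma(y_k,x_{k+1})]}\right\},\tag{3}$$
where the fraction is omitted unless its denominator is positive. The parameters satisfy $\lambda_0>0$, $0<\mu<2-\sqrt2$, $p_k\ge0$, and $\bar\lambda:=\lambda_0+\sum_{k\ge0}p_k<\infty$.

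The two choices of $C_k$, with or without the increments $p_k$, give four methods. The conclusion in [2] is weak convergence, and it is applied to weakly continuous operators and strict pseudocontractions. We understand weak continuity in the sequential sense, as in (Γ4).

Methods of this kind need not converge in norm. Genel and Lindenstrauss [6] showed this for the Krasnoselskii–Mann iteration, Baillon [7] for subgradient flows, Güler [8] for the proximal point method, and Hundal [9] for alternating projections. Further examples were derived from Hundal's in [10, 11]. Recently, Bauschke and Tung [12, 13] showed that even the Cesàro means of firmly nonexpansive iterates, and of alternating projections, can fail to converge strongly.

These results establish failure for suitably chosen starting points. The closest result that we know for all starting points is due to Kopecká and Paszkiewicz [14]. They found three orthogonal projections such that each nonzero vector has a norm-divergent sequence of iterates, but the order of the projections is chosen according to the vector. This leaves the following question.

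*Under the assumptions of [2], including weak continuity, must there be at least one starting point outside the solution set from which the iterates converge in norm?*

We answer it negatively. Our contributions are the following.

(i) On every infinite-dimensional $H$, we construct a convex function $f$ whose only minimizer is $0$ and whose gradient $F$ is $1$-Lipschitz and weakly sequentially continuous.

(ii) Let $C=H$ and $\Gamma(x,y)=\tau\langle F(x),y-x\rangle$, where
$$0<\tau\le\min\{1,\ 10^{-3}(1-\zeta)^2/\bar\lambda\}.\tag{4}$$
We prove that every run of the four methods with $x_{-1}=x_0\ne0$ converges weakly to $0$ and stays a positive distance from it.

(iii) We obtain counterexamples of the types in [6–9, 12] in which every nonzero starting point fails. For alternating projections, the starting point is taken in the hyperplane. To our knowledge, no example with this property was known, even without weak continuity.

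(iv) Without inertia, and without asking for a weakly continuous gradient, we give one function that serves for all bounded step size sequences of the gradient, proximal point, and extragradient methods.

The proof combines two mechanisms. A logarithmic gradient inequality shows that a run can tend to $0$ in norm only exponentially fast, when time is measured by the accumulated steps. Such a run must stay in the cone of nonpositive sequences. On that cone $F$ is a convolution, and a Fourier argument shows that no nonzero run can stay there.

Section 2 collects the tools. Section 3 contains the construction and the main theorems, and Section 4 their consequences. Section 5 illustrates the results and their limits.

## 2. Preliminaries

We write $\ell^2$ for the real space $\ell^2(\mathbb Z)$. Inequalities between vectors or matrices are understood entrywise. The positive part of a number or vector $x$ is $x^+$, so that $\|(x+y)^+\|\le\|x^+\|+\|y^+\|$. For $x\in\ell^2$, put $\hat x(\theta)=\sum_jx(j)e^{ij\theta}$, $|\theta|\le\pi$. A mapping $T$ is *firmly nonexpansive* if
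$$\|Tx-Ty\|^2+\|(x-Tx)-(y-Ty)\|^2\le\|x-y\|^2\qquad\text{for all }x,y.$$

**Lemma 1** (see [15]).

*(i) Let $\Psi:H\to(-\infty,+\infty]$ be proper and lower semicontinuous, with $\Psi-\frac12\|\cdot\|^2$ convex. Its conjugate $\Psi^*$ is finite and convex and has a $1$-Lipschitz gradient. The vector $\nabla\Psi^*(x)$ is the unique maximizer of $\langle x,\cdot\rangle-\Psi$.*

*(ii) Let $\varphi$ be convex with a $1$-Lipschitz gradient. Then $\varphi(y)\le\varphi(x)+\langle\nabla\varphi(x),y-x\rangle+\frac12\|y-x\|^2$. For $0\le\alpha\le1$, both $I-\alpha\nabla\varphi$ and $(I+\alpha\nabla\varphi)^{-1}$ are firmly nonexpansive on $H$.*

The next inequality goes back to Wiener and Shapiro. We include its short proof.

**Lemma 2** (see [16]). *If $x\in\ell^2$, $x\le0$, and $0<\delta\le\pi$, then*
$$\int_{-\delta}^{\delta}|\hat x|^2\ge\frac{\delta}{2\pi}\int_{-\pi}^{\pi}|\hat x|^2.$$

*Proof.* The function $(1-|\theta|/\delta)^+$ has Fourier coefficients $\omega_0=\delta/(2\pi)$ and $\omega_j=(1-\cos j\delta)/(\pi\delta j^2)\ge0$ for $j\ne0$. Hence
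$$\frac1{2\pi}\int_{-\delta}^{\delta}|\hat x|^2\ge\sum_{i,j}\omega_{i-j}x(i)x(j)\ge\omega_0\|x\|^2.$$
Parseval's identity finishes the proof. □

Let $A$ be the convolution operator on $\ell^2$ defined by
$$\widehat{Ax}=a\,\hat x,\qquad a(\theta)=\tfrac12+\tfrac12(1-|\theta|/\pi)^2.\tag{5}$$
It is self-adjoint with spectrum $[\frac12,1]$. For a continuous function $Q$, the operator $Q(A)$ multiplies $\hat x$ by $Q\circ a$.

**Lemma 3.** *For $0\le\alpha\le\frac12$, the matrices $A$, $A(I-\alpha A)$, and $A(I+\alpha A)^{-1}$ have nonnegative entries.*

*Proof.* Write $A=(I+B)/2$. The diagonal entries of $B$ and $B^2$ are $1/3$ and $1/5$. Integration by parts shows that their entries at distance $j\ne0$ from the diagonal are
$$\int_0^1(1-s)^2\cos(\pi js)\,ds=\frac2{\pi^2j^2},\qquad\int_0^1(1-s)^4\cos(\pi js)\,ds=\frac4{\pi^2j^2}-\frac{24}{\pi^4j^4}.$$
Thus $B\ge0$ and $B^2\le2B$. It follows that $A\ge0$ and $A^2\le(I+4B)/4\le2A$, so $A-\alpha A^2\ge0$. Finally,
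$$A(I+\alpha A)^{-1}=(A-\alpha A^2)\sum_{j\ge0}(\alpha A)^{2j}\ge0.\qquad\square$$

**Lemma 4.** *Let $Q_k:[\frac12,1]\to(0,\infty)$ be continuous and nonincreasing, and suppose that $Q_k(s)/Q_k(s')\to0$ whenever $s'<s$. If $x\in\ell^2$ and $Q_k(A)x\le0$ for all $k$, then $x=0$.*

*Proof.* Fix $0<\delta<\pi/2$. The function $a$ decreases strictly with $|\theta|$, so Lemma 2 applied to $Q_k(A)x$ gives
$$\frac{\delta}{2\pi}\,Q_k(a(2\delta))^2\int_{2\delta\le|\theta|\le\pi}|\hat x|^2\le Q_k(a(\delta))^2\int_{-\delta}^{\delta}|\hat x|^2.$$
Divide by $Q_k(a(2\delta))^2$ and let $k\to\infty$. Then $\hat x=0$ almost everywhere on $\{|\theta|\ge2\delta\}$, and $\delta$ is arbitrary. □

## 3. Main Results

We first work in $\ell^2$. List all its standard basis vectors, in any order, as $e_9,e_{10},e_{11},\dots$. For $m\ge9$ and $2^m\le n\le2^{m+1}$, put
$$u_n=\cos\Big(\frac\pi2(2^{-m}n-1)\Big)e_m+\sin\Big(\frac\pi2(2^{-m}n-1)\Big)e_{m+1}.$$
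These points lie on the chain of quarter circles used by Hundal [9]. They satisfy
$$u_n\ge0,\qquad u_{2^m}=e_m,\qquad\|u_{n+1}-u_n\|\le\pi/n,\tag{6}$$
and each coordinate is nonzero in only finitely many of them. All sums over $n$ below are restricted to $n\ge512$. Define
$$\Psi(\xi)=\frac12\langle A^{-1}\xi,\xi\rangle+\frac12\sum_n4^n\big(\langle u_n,\xi\rangle^+\big)^2,\qquad f=\Psi^*,\qquad F=\nabla f.\tag{7}$$
By Lemma 1, $f$ is convex and $F$ is $1$-Lipschitz. We fix the constants
$$\sigma=10^{-3},\qquad K=130,\qquad\eta=3\cdot4^{-512}$$
and study the following scheme.

> **Algorithm 1**
>
> **STEP 0:** Take $\zeta\in[0,1)$ and $x_{-1}=x_0$, and set $k=0$.
>
> **STEP 1:** Take any $\zeta_k\in[0,\zeta]$, $\alpha_k\in[0,\sigma]$, and $\beta_k\in(0,\sigma(1-\zeta)^2]$. Let $R_k$ be either $I-\alpha_kF$ or $(I+\alpha_kF)^{-1}$.
>
> **STEP 2:** Put
> $$v_k=x_k+\zeta_k(x_k-x_{k-1}),\qquad y_k=R_kv_k,\qquad x_{k+1}=v_k-\beta_kF(y_k).$$
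> Increase $k$ by one and repeat from STEP 1.

*Remark 5.* The coefficients may depend on the iterates in any way, so adaptive rules are included. For $\zeta=0$, the scheme contains the gradient method ($\alpha_k=0$), as well as the extragradient and proximal point methods ($\alpha_k=\beta_k$, with the first and second choice of $R_k$, respectively).

**Lemma 6.** *For $x,\xi\in\ell^2$, we have $\xi=F(x)$ if and only if, coordinatewise,*
$$x=A^{-1}\xi+z,\qquad\text{where }z=\sum_n4^ns_nu_n,\quad s_n=\langle u_n,\xi\rangle^+.\tag{8}$$
*The mapping $F$ is positively homogeneous and weakly sequentially continuous, and it vanishes only at $0$. Moreover,*
$$\|F(x)\|^2\le2f(x)=\langle F(x),x\rangle\le\|x\|^2.\tag{9}$$
*In particular, $f(x)>f(0)=0$ for $x\ne0$.*

*Proof.* Only finitely many terms of the series in (7) depend on a given coordinate. Differentiating $\langle x,\cdot\rangle-\Psi$ along each coordinate at its maximizer therefore gives (8).

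Conversely, assume (8). The partial sums of the series increase to $z\in\ell^2$, so they converge in norm. In particular,
$$\sum_n4^ns_n^2=\langle z,\xi\rangle<\infty.\tag{10}$$
Adding the gradient inequalities of the terms of $\Psi$ gives $\Psi(\xi')\ge\Psi(\xi)+\langle x,\xi'-\xi\rangle$ for all $\xi'$. Hence $\xi=F(x)$.

By (8), $F$ is positively homogeneous and vanishes exactly at $0$. If $x_j\rightharpoonup x$, then $\{F(x_j)\}$ is bounded. Each of its weak cluster points satisfies (8), because in each coordinate the sum is finite. Thus $F(x_j)\rightharpoonup F(x)$.

Since $f(0)=0$, integration along a ray gives $2f(x)=\langle F(x),x\rangle\le\|x\|^2$. Finally, (8) and (10) give $\langle\xi,x\rangle\ge\langle A^{-1}\xi,\xi\rangle\ge\|\xi\|^2$. □

For $x\ne0$, put
$$\rho(x)=\frac{2f(x)}{\|x\|^2}\in(0,1],\qquad L(x)=\log\frac1{\rho(x)}.$$
The next estimate is a gradient inequality on the unit sphere, in the spirit of Łojasiewicz and Kurdyka [17].

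**Lemma 7.** *For every $x\ne0$,*
$$\rho(x)L(x)\le K\,\frac{\|F(x)\|}{\|x\|}.$$

*Proof.* We may assume that $\|x\|=1$ and $L=L(x)>0$. Use the notation of (8), and put $\rho=\rho(x)$, $b_n=4^ns_n$, and $E=\sum_n4^ns_n^2$. By (8)–(10),
$$E\le\rho=\langle A^{-1}\xi,\xi\rangle+E\le2\|\xi\|\sqrt\rho+E.\tag{11}$$
By (6), $s_n\le s_{n+1}+\pi\|\xi\|/n$. Multiply by $b_n$ and sum. The Cauchy–Schwarz inequality gives
$$\sum_n4^ns_ns_{n+1}=\frac12\sum_n(2^ns_n)(2^{n+1}s_{n+1})\le\frac E2,$$
and therefore
$$E\le2\pi\|\xi\|\sum_n\frac{b_n}n.\tag{12}$$

Next, $\langle Ax,z\rangle=E+\langle Az,z\rangle\ge\langle Az,z\rangle$. The Cauchy–Schwarz inequality for the form $\langle A\cdot,\cdot\rangle$ yields $\langle Az,z\rangle\le\langle Ax,x\rangle\le1$, so $\|z\|\le\sqrt2$. Since $\cos t+\sin t\ge1$ on $[0,\pi/2]$,
$$\sum_{2^m\le n<2^{m+1}}b_n\le\langle z,e_m+e_{m+1}\rangle\le2.$$
For any integer $N\ge1$, summing over these blocks gives $\sum_{n\ge N}b_n/n\le8/N$. Also,
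$$\sum_{n<N}\frac{b_n}n\le\sqrt E\,\Big(\sum_{n<N}4^n\Big)^{1/2}\le\frac{2^N\sqrt\rho}{\sqrt3}.$$
Together with (11) and (12), this gives
$$\rho\le\|\xi\|\Big(5\cdot2^N\sqrt\rho+\frac{51}N\Big).$$
Take $N=\lceil L/2\rceil$. Then $2^N\sqrt\rho\le2e^{-0.15L}\le5/L$, and so $\rho\le127\|\xi\|/L$. □

**Lemma 8.** *Let $0\le\alpha\le\frac12$. Let either $R=I-\alpha F$ and $r(s)=1-\alpha s$, or $R=(I+\alpha F)^{-1}$ and $r(s)=(1+\alpha s)^{-1}$. Then:*

*(i) $F(Rv)=A\,r(A)v$ for every $v\le0$.*

*(ii) $\|F(Rv)^+\|\le\eta\|v^+\|$ for every $v\in\ell^2$.*

*Proof.* If $Ax\le0$, then $\xi=Ax$ satisfies (8) with $z=0$, so $F(x)=Ax$. For $v\le0$, Lemma 3 shows that this applies to both $x=v$ and $x=r(A)v$. Hence $Rv=r(A)v$, and (i) follows.

The mapping $z(x)=x-A^{-1}F(x)$ is $3$-Lipschitz. Every basis vector occurs among the $u_n$, so (8) gives $F(x)^+\le4^{-512}z(x)$. For arbitrary $v$, we have $v-v^+\le0$, and hence $z(R(v-v^+))=0$ by the first paragraph. Since $R$ is nonexpansive, $\|z(Rv)\|\le3\|v^+\|$. This proves (ii). □

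Now consider a run of Algorithm 1. For $0\le j\le k$, put
$$w_{kj}=\beta_j\zeta_{j+1}\cdots\zeta_k,\qquad\gamma_k=\sum_{j\le k}w_{kj},\qquad t_k=\sum_{j<k}\gamma_j,\qquad X_{kj}=\frac{t_k-t_j}\sigma,$$
and let $\gamma_{-1}=0$. Because $x_{-1}=x_0$,
$$d_k:=x_{k+1}-x_k=-\sum_{j\le k}w_{kj}F(y_j),\qquad0<\gamma_k=\zeta_k\gamma_{k-1}+\beta_k\le\sigma(1-\zeta).\tag{13}$$
The next lemma says that old gradients receive little weight.

**Lemma 9.** *For every $k\ge0$, we have $\sum_{j\le k}w_{kj}e^{X_{kj}/2}\le4\gamma_k$.*

*Proof.* By (13),
$$\sum_{i=j+1}^k\beta_i\ge\sum_{i=j+1}^k(\gamma_i-\zeta\gamma_{i-1})\ge(1-\zeta)(t_k-t_j)-\gamma_j\ge\sigma(1-\zeta)(X_{kj}-1).$$
Consequently,
$$\sum_{i\le j}w_{ki}=\gamma_j\zeta_{j+1}\cdots\zeta_k=\gamma_k\prod_{i=j+1}^k\Big(1-\frac{\beta_i}{\gamma_i}\Big)\le\gamma_ke^{1-X_{kj}}.$$
Since $X_{kj}$ decreases with $j$, the indices with $X_{kj}\ge s$ have total weight at most $\gamma_ke^{1-s}$. The sum in the lemma is therefore at most
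$$\gamma_k\Big(1+\int_0^\infty\tfrac12e^{s/2}e^{1-s}\,ds\Big)=(1+e)\gamma_k.\qquad\square$$

**Lemma 10.** *Put $G_k=\|F(x_k)\|$ and $q_k=2f(x_k)$. Then $\|d_k\|\le2\gamma_kG_k$, and*
$$\gamma_kq_k\le\|x_k\|^2-\|x_{k+1}\|^2\le3\gamma_kq_k,\qquad q_{k+1}\le q_k-\gamma_kG_k^2.\tag{14}$$

*Proof.* We first prove by induction that
$$\sum_{j\le k}w_{kj}\|y_j-x_k\|^2\le\gamma_k(G_k/50)^2.\tag{15}$$
By (13) and the Cauchy–Schwarz inequality, (15) implies
$$\|d_k+\gamma_kF(x_k)\|\le\sum_{j\le k}w_{kj}\|y_j-x_k\|\le\frac{\gamma_kG_k}{50},\qquad\|d_k\|\le2\gamma_kG_k.\tag{16}$$

Assume (15) at all indices $i<k$. Then $G_{i+1}\ge(1-2\gamma_i)G_i\ge e^{-3\gamma_i}G_i$ for $i<k$. Fix $j\le k$ and write $X=X_{kj}$. For $j\le i\le k$ we have $G_i\le e^{3\sigma X}G_k$, so
$$\|x_j-x_k\|\le2\sigma Xe^{3\sigma X}G_k.$$
Furthermore, $\|v_j-x_j\|\le\|d_{j-1}\|\le3\sigma G_j$, where $d_{-1}=0$. For either choice of $R_j$,
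$$\|y_j-v_j\|\le\alpha_j\|F(v_j)\|\le2\sigma G_j.$$
For the resolvent, this follows from nonexpansiveness and $v_j=R_j(v_j+\alpha_jF(v_j))$. Adding the three estimates gives
$$\|y_j-x_k\|\le\sigma(5+2X)e^{3\sigma X}G_k\le10\sigma e^{X/4}G_k.$$
Since $20\sigma=1/50$, Lemma 9 now gives (15).

By (9), for all $x$ and $y$,
$$|\langle F(y),x\rangle-2f(x)|=|2(f(y)-f(x))+\langle F(y),x-y\rangle|\le3(\|F(x)\|+\|y-x\|)\|y-x\|.$$
Take $x=x_k$ and $y=y_j$, and sum with the weights $w_{kj}$. By (15) and (16),
$$|\langle d_k,x_k\rangle+\gamma_kq_k|\le\gamma_kG_k^2/10.$$
We also have $\|d_k\|^2\le4\sigma\gamma_kG_k^2$ and $G_k^2\le q_k$. Expanding $\|x_k+d_k\|^2$ proves the first part of (14). The second part follows from (16) and the inequality $q_{k+1}\le q_k+2\langle F(x_k),d_k\rangle+\|d_k\|^2$ of Lemma 1. □

**Theorem 11.** *Every run of Algorithm 1 with $x_0\ne0$ satisfies $\inf_k\|x_k\|>0$. If $\sum_k\beta_k=\infty$, then also $x_k\rightharpoonup0$.*

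*Proof.* By (14), both $\|x_k\|$ and $q_k$ are nonincreasing, and $\sum\gamma_kq_k<\infty$. If $\sum\beta_k=\infty$, it follows that $f(x_k)\to0$. By weak lower semicontinuity of $f$, the only weak cluster point of $\{x_k\}$ is then $0$. This proves the second assertion. We prove the first in three steps.

*Step 1: A run that tends to $0$ does so exponentially in $t_k$.* By (9) and (14), no $x_k$ is zero. Write $\rho_k=\rho(x_k)$ and $L_k=L(x_k)$. Lemma 7 gives $G_k^2/q_k\ge\rho_kL_k^2/K^2$, so (14) implies
$$e^{-4\gamma_k\rho_k}\le\frac{\|x_{k+1}\|^2}{\|x_k\|^2}\le e^{-\gamma_k\rho_k},\qquad L_{k+1}-L_k\ge\gamma_k\rho_k\Big(\frac{L_k^2}{K^2}-4\Big).\tag{17}$$

Suppose that $L_k\ge3K$, and put $h=\gamma_k\rho_k/(2K^2)$. Then $L_{k+1}\ge L_k+hL_k^2\ge3K$. Also $hL_k\le1$, because $\rho_kL_k\le1/e$. Hence
$$\frac1{L_k}-\frac1{L_{k+1}}\ge\frac h{1+hL_k}\ge\frac{\gamma_k\rho_k}{4K^2}.$$
Summing and using (17), we obtain
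$$L_j\ge3K\quad\Longrightarrow\quad\inf_k\|x_k\|\ge e^{-8K^2/L_j}\|x_j\|>0.\tag{18}$$

Assume from now on, for a contradiction, that $\|x_k\|\to0$. By (18), $\rho_k>e^{-3K}$ for all $k$. With $\varepsilon=\frac12e^{-3K}$, the first part of (17) gives
$$t_k\to\infty,\qquad\|x_k\|\le e^{-\varepsilon t_k}\|x_0\|.\tag{19}$$

*Step 2: The run is nonpositive.* Put $\nu_k=\|x_k^+\|$ and $S=\sup_ke^{\varepsilon t_k}\nu_k$. By (19), $S$ is finite. From $v_j=x_{j+1}+\beta_jF(y_j)$ and Lemma 8(ii), we get $\|v_j^+\|\le\nu_{j+1}+\beta_j\eta\|v_j^+\|$. Therefore
$$\|v_j^+\|\le2\nu_{j+1},\qquad\|F(y_j)^+\|\le2\eta Se^{-\varepsilon t_j}.\tag{20}$$
By (13) and Lemma 9, and since $\varepsilon\le1/(2\sigma)$,
$$\nu_k-\nu_{k+1}\le2\eta S\sum_{j\le k}w_{kj}e^{-\varepsilon t_j}\le8\eta S\gamma_ke^{-\varepsilon t_k}\le16\eta S\int_{t_k}^{t_{k+1}}e^{-\varepsilon t}\,dt.$$
As $\nu_k\to0$, summation from $k$ to infinity gives $\nu_k\le(16\eta/\varepsilon)Se^{-\varepsilon t_k}$. Hence $S\le(16\eta/\varepsilon)S$. But
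$$16\eta=48\cdot4^{-512}<\tfrac12e^{-390}=\varepsilon,$$
so $S=0$. With (20), this shows that $x_k\le0$ and $v_k\le0$ for all $k$.

*Step 3: The run cannot remain nonpositive.* Let $r_k$ correspond to $R_k$ as in Lemma 8, and put $m_k(s)=1-\beta_ks\,r_k(s)$. By Lemma 8(i), $x_{k+1}=m_k(A)v_k$. Thus $x_k=Q_k(A)x_0$, where
$$Q_{-1}=Q_0=1,\qquad Q_{k+1}=m_k\big((1+\zeta_k)Q_k-\zeta_kQ_{k-1}\big).$$
On $[\frac12,1]$ we have $1-\beta_k\le m_k\le1$ and $m_k'\le-\beta_k/2$.

We claim that $h_k=Q_k/Q_{k-1}$ is a well-defined nonincreasing function on $[\frac12,1]$ with values in $[\frac{1+\zeta}2,1]$. This holds for $h_0=1$. Suppose it holds up to index $k$. Then
$$h_{k+1}=m_k\cdot\big(1+\zeta_k-\zeta_k/h_k\big)\tag{21}$$
is a product of two nonincreasing functions with values in $(0,1]$. Moreover,
$$h_{k+1}\ge1-\beta_k-\frac{\zeta(1-\zeta)}{1+\zeta}\ge\frac{1+\zeta}2,$$
because $\beta_k\le(1-\zeta)^2/(2+2\zeta)$. This proves the claim, so every $Q_k$ is positive and nonincreasing.

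For $s'<s$, formula (21) gives
$$\frac{Q_k(s)}{Q_k(s')}\le\prod_{j<k}\frac{m_j(s)}{m_j(s')}\le\exp\Big(-\frac{s-s'}2\sum_{j<k}\beta_j\Big).$$
The right side tends to $0$, since $\sum_{j<k}\beta_j\ge(1-\zeta)t_k$ by (13). Lemma 4 now gives $x_0=0$, a contradiction. □

Every infinite-dimensional real Hilbert space $H$ is an orthogonal sum of copies of $\ell^2$. For $x=(x^{(i)})_i\in H$, define
$$f(x)=\sum_if(x^{(i)}),\qquad F(x)=\big(F(x^{(i)})\big)_i.$$
Summing over the components shows that $f$ is convex, that $F$ is its $1$-Lipschitz gradient, and that (9) holds. The mapping $F$ is positively homogeneous and vanishes only at $0$. It is weakly sequentially continuous, because a bounded sequence converges weakly exactly when each component does.

Each component of a run of Algorithm 1 in $H$ is a run in $\ell^2$ with the same coefficients. Hence Lemma 10 and Theorem 11 hold in $H$. From now on, $H$ is any infinite-dimensional real Hilbert space, with this $f$ and $F$.

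**Theorem 12.** *Let $C=H$ and $\Gamma(x,y)=\tau\langle F(x),y-x\rangle$ with $\tau>0$. Then $\Gamma$ is monotone and satisfies (Γ1)–(Γ5), and $0$ is the only solution of (1).*

*Fix any admissible parameters for (2)–(3), and assume (4). For each of the four methods, every $x_{-1}=x_0\ne0$, and every admissible choice of $\{\zeta_k\}$, the method never stops, and*
$$x_k\rightharpoonup0,\qquad\inf_k\|x_k\|>0.$$
*In particular, no subsequence of $\{x_k\}$ converges in norm.*

*Proof.* The solutions of (1) are the zeros of $F$, which gives (Γ1) and uniqueness. Monotonicity of $F$ gives $\Gamma(x,y)+\Gamma(y,x)\le0$, and hence (Γ2). The identity
$$\Gamma(x,z)-\Gamma(x,y)-\Gamma(y,z)=\tau\langle F(x)-F(y),z-y\rangle$$
gives (Γ3) with $c_1=c_2=\tau/2$. By (9), $\Gamma(x,y)=\tau\langle F(x),y\rangle-2\tau f(x)$. So (Γ4) follows from weak sequential continuity of $F$ and weak lower semicontinuity of $f$. Condition (Γ5) holds because $\Gamma(x,\cdot)$ is continuous and affine.

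The only normal vector to $H$ is $0$, so $C_k=H$ in all four methods. Ignore the stopping test for the moment. Then (2) reads
$$y_k=v_k-\tau\lambda_kF(v_k),\qquad x_{k+1}=v_k-\tau\lambda_kF(y_k).$$
By (3) and (Γ3), $\min\{\lambda_0,\mu/\tau\}\le\lambda_k\le\bar\lambda$. In view of (4), this is a run of Algorithm 1 with $\alpha_k=\beta_k=\tau\lambda_k$ and $\sum\beta_k=\infty$, so Theorem 11 applies.

Finally, $y_k=v_k$ would imply $F(v_k)=0$, and then $v_k=y_k=x_{k+1}=0$. This has just been excluded. □

## 4. Results for Fixed Point Problems and Variational Inequalities

We begin with the setting of [2, Corollaries 12–19].

**Corollary 13.** *Assume (4) and let $C=H$. The operator $\tau F$ is monotone, Lipschitz, and weakly sequentially continuous. The mapping $T=I-\tau F$ is weakly sequentially continuous and firmly nonexpansive, and hence a $\kappa$-strict pseudocontraction for every $\kappa\in(0,1)$.*

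*When applied to the variational inequality for $\tau F$ or the fixed point problem for $T$, the methods (2)–(3) converge weakly, but not in norm, to the unique solution $0$ from every $x_{-1}=x_0\ne0$.*

*Proof.* The properties of the mappings follow from Lemmas 1 and 6. Both problems have the bifunction of Theorem 12. □

The next three corollaries strengthen the conclusions of [6, 12], [9], and [7], respectively.

**Corollary 14.** *The firmly nonexpansive, weakly sequentially continuous mapping $T=I-\sigma F$ has $0$ as its only fixed point. For every $x_0\ne0$, the following sequences converge weakly to $0$ and have no norm-convergent subsequence:*

*(i) the Mann iterates $x_{k+1}=(1-a_k)x_k+a_kTx_k$, for any $a_k\in(0,1]$ with $\sum a_k=\infty$;*

*(ii) the Cesàro means $\bar x_k=\frac1{k+1}\sum_{j=0}^kT^jx_0$.*

*Proof.* Part (i) is Theorem 11 with $\zeta=\alpha_k=0$ and $\beta_k=\sigma a_k$.

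For (ii), let $x_k=T^kx_0$. We use a standard rate argument. By (14), $\{q_k\}$ is nonincreasing and summable, so $kq_k\to0$. The numbers $\sigma G_k=\|x_{k+1}-x_k\|$ are nonincreasing, because $T$ is nonexpansive. Hence (14) gives $\sigma kG_{2k}^2\le q_k$, and so $kG_k\to0$. Therefore
$$\|x_k-\bar x_k\|\le\frac\sigma{k+1}\sum_{j<k}(j+1)G_j\longrightarrow0,$$
and (ii) follows from (i). □

**Corollary 15.** *In $H\times\mathbb R$, let $V=H\times\{0\}$ and $D=\{(x,s):s\ge\sqrt{2\sigma f(x)}\}$. Then $D$ is a closed convex cone and $V\cap D=\{0\}$. For every nonzero $w\in V$, the alternating projections $(P_VP_D)^kw$ converge weakly to $0$, but not in norm.*

*Proof.* The function $\sqrt{2f}$ is continuous, nonnegative, and positively homogeneous, and it has convex sublevel sets. It is therefore sublinear. Since it vanishes only at $0$, the assertions about $D$ follow.

The first component of $P_D(x,0)$ minimizes $\|y-x\|^2+2\sigma f(y)$ over $y$. Hence
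$$P_VP_D(x,0)=\big((I+\sigma F)^{-1}x,\,0\big).$$
Apply Theorem 11 with $\zeta=0$, $\alpha_k=\beta_k=\sigma$, and $R_k=(I+\sigma F)^{-1}$. □

A link of this kind between alternating projections and proximal steps was used in the opposite direction in [10].

**Corollary 16.** *Every solution of $x'(t)=-F(x(t))$ with $x(0)\ne0$ converges weakly to $0$ and satisfies $\inf_{t\ge0}\|x(t)\|>0$.*

*Proof.* By Bruck's theorem [18], the subgradient flow of a proper lower semicontinuous convex function that attains its minimum converges weakly to a minimizer.

For the lower bound, it suffices to treat one nonzero component, so let $H=\ell^2$. By uniqueness for the differential equation, $x(t)\ne0$ for all $t$. Along the trajectory, (9) and Lemma 7 give
$$(\log\|x\|)'=-\rho,\qquad L'\ge2\rho\,(L^2/K^2-1).$$
If $L\ge3K$ at some time, then $L$ increases from that time on, and $(-1/L)'\ge\rho/K^2$. In that case $\int_0^\infty\rho\,dt<\infty$, and the norm has a positive limit.

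Otherwise, $\|x(t)\|\le e^{-ct}\|x(0)\|$ with $c=e^{-3K}$. Then $x(t)=\int_t^\infty F(x(s))\,ds$, and Lemma 8(ii) with $\alpha=0$ gives
$$\|x(t)^+\|\le\eta\int_t^\infty\|x(s)^+\|\,ds.$$
The finite number $S=\sup_te^{ct}\|x(t)^+\|$ thus satisfies $S\le(\eta/c)S$, so $S=0$. By Lemma 8(i), $x(t)=e^{-tA}x(0)\le0$ for all $t\ge0$. Lemma 4 with $Q_k(s)=e^{-ks}$ gives $x(0)=0$, a contradiction. □

Without inertia, the smallness condition on the steps can be removed by flattening $f$ at its minimizer. We do not assert weak continuity of the resulting gradient.

**Corollary 17.** *Let $\Phi(x)=\int_0^{f(x)}\min\{1,\sqrt{2s}\}\,ds$. Then $\Phi$ is convex, its gradient is $2$-Lipschitz, and its only minimizer is $0$. For every bounded positive sequence $\{\lambda_k\}$ and every $x_0\ne0$, none of the following iterations converges to $0$ in norm:*

*(i) $x_{k+1}=x_k-\lambda_k\nabla\Phi(x_k)$;*

*(ii) $x_{k+1}=(I+\lambda_k\nabla\Phi)^{-1}x_k$;*

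*(iii) $y_k=x_k-\lambda_k\nabla\Phi(x_k)$, $\ x_{k+1}=x_k-\lambda_k\nabla\Phi(y_k)$.*

*Proof.* The function $\Phi$ is a strictly increasing convex function of $f$. Its gradient is $\vartheta F$, where $\vartheta=\min\{1,g\}$ and $g=\sqrt{2f}$. The function $g$ is sublinear and bounded by the norm, so it is $1$-Lipschitz. If $g(y)\le g(x)$, then
$$\|\nabla\Phi(x)-\nabla\Phi(y)\|\le\|x-y\|+(\vartheta(x)-\vartheta(y))\|F(y)\|\le2\|x-y\|.$$
Indeed, either $\vartheta(x)=\vartheta(y)=1$, or $\|F(y)\|\le g(y)<1$.

We next show that $x_k\ne0$ implies $x_{k+1}\ne0$. This is immediate for (ii).

In (i), $x_{k+1}=0$ would give $F(x_k)=cx_k$ with $0<c\le1$. By homogeneity, $(I-\sigma F)^jx_k=(1-\sigma c)^jx_k\to0$, contrary to Corollary 14.

In (iii), $x_{k+1}=0$ would give $\langle\nabla\Phi(y_k),x_k-y_k\rangle=\langle\nabla\Phi(x_k),x_k\rangle$. Convexity, used twice, would then yield
$$\Phi(y_k)\le\Phi(x_k)-\langle\nabla\Phi(x_k),x_k\rangle\le\Phi(0).$$
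Thus $y_k=0$, and $x_k=x_{k+1}=0$.

Now suppose that $x_k\to0$. The three iterations have the form of Algorithm 1 with $\zeta=0$, where $(\alpha_k,\beta_k)$ equals, respectively,
$$\big(0,\lambda_k\vartheta(x_k)\big),\qquad\big(\lambda_k\vartheta(x_{k+1}),\lambda_k\vartheta(x_{k+1})\big),\qquad\big(\lambda_k\vartheta(x_k),\lambda_k\vartheta(y_k)\big).$$
All these coefficients tend to $0$. Also $\beta_k>0$ for large $k$; in (iii), this follows from $\|y_k\|\ge(1-\alpha_k)\|x_k\|$. A tail of the sequence therefore contradicts Theorem 11. □

Part (ii) gives a version of Güler's example [8] for all nonzero starting points.

## 5. Illustrations

Weak and strong convergence coincide in finite dimensions, so we give exact illustrations in place of numerical experiments.

*Example 18.* The experiments in [2] use $\lambda_0=\zeta=\frac12$, with $p_k=0$ or $p_k=100/(1+k)^2$. In both cases $\bar\lambda<165$, so $\tau=10^{-6}$ satisfies (4). For every $x_{-1}=x_0\ne0$, the error measure $\|x_{k+1}-x_k\|$ used there tends to $0$, by Lemma 10 and $G_k^2\le q_k\to0$. The distance to the solution nevertheless has a positive limit.

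For instance, take $H=\ell^2$ and $x_0=e_{24}$. Keeping only the term $n=2^{24}$ in (7) gives $2f(x_0)\le4^{-2^{24}}$, so $L(x_0)\ge2^{24}\log4$. By (18), $\|x_k\|>0.99\|x_0\|$ for all $k$.

*Example 19.* The condition $x_{-1}=x_0$ cannot simply be omitted from Theorem 12. Let $\zeta>0$ and $0<\|x_0\|\le\psi_0$, and take $x_{-1}=(1+1/\zeta)x_0$. Then $\zeta_0=\zeta$ is admissible and $v_0=0$, so the method stops at the solution. The same device works near a solution of any problem.

*Example 20.* Two natural strengthenings of Corollary 14 are impossible for gradient steps. Let $\varphi$ be any convex function with a $1$-Lipschitz gradient and unique minimizer $0$, and let $T=I-\tau\nabla\varphi$ with $0<\tau<1$.

(i) There is no $c>0$ such that $\inf_k\|T^kx\|\ge c\|x\|$ for all $x$. Indeed, $T$ is onto by the contraction principle. Fix $w\ne0$ and choose $w_n$ with $T^nw_n=w$. Firm nonexpansiveness gives
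$$\|w_n\|^2\ge\sum_{j<n}\|T^jw_n-T^{j+1}w_n\|^2\ge n\|w-Tw\|^2\longrightarrow\infty,$$
while $\inf_k\|T^kw_n\|\le\|w\|$.

(ii) Suppose that $\varphi$ is positively homogeneous of degree two, as $f$ is, and that $\nabla\varphi$ maps weakly convergent sequences to norm-convergent ones. Then $\varphi(x)=\frac12\langle\nabla\varphi(x),x\rangle$ is weakly sequentially continuous, so it attains its maximum over the unit ball at a unit vector $w$. There $\nabla\varphi(w)=cw$ with $0<c\le1$, and $T^kw=(1-\tau c)^kw\to0$. Thus, among such functions, weak-to-weak continuity of the gradient cannot be strengthened to weak-to-norm continuity.

## 6. Conclusion

For every admissible parameter choice in the four methods of [2], there is a weakly sequentially continuous, firmly nonexpansive mapping on which every run with $x_{-1}=x_0$ different from the solution converges only weakly. Hence the weak convergence results of [2] cannot be supplemented by a guarantee of even one nontrivial norm-convergent run with $x_{-1}=x_0$. A single convex function provides all these examples, together with the corresponding ones for Mann iterations, Cesàro means, alternating projections, and gradient flows.

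The example in Theorem 12 depends on the parameters through the factor $\tau$. We do not know whether one problem can serve for all step size and inertial parameters at once.
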